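# Robust boosting with truncated leverage for dependent high-dimensional predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated loss functions protect a classifier from outliers, but the protection belongs to a global minimizer that boosting may not find. In this paper, we show that the computational price of robustness is governed by the dependence among the predictors rather than by their number. Suppose that an ensemble of depth-$r$ trees in $s$ out of $p$ categorical or binned predictors has error at most $\delta$, and that an adversary replaces a fraction $\delta$ of the sample. The design is arbitrary and unknown. Let $I$ be an upper quantile of its log-likelihood ratio against a given product distribution whose category probabilities are bounded below. We construct a boosting algorithm with error $\delta\,(I+\log(1/\delta))^{O(r)}$. For fixed $r$, it needs $\mathrm{poly}(s,I,1/\delta)\log p$ observations and runs in polynomial time. No margin condition or bound on the coefficients is imposed. Error, sample size and running time are all polynomial in $I$, although the likelihood ratio can be as large as $e^I$. The main tool is a leverage function whose average does not grow with the dimension.

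**MSC 2010 subject classifications:** Primary 62H30, 62G35; secondary 68Q32.

**Keywords and phrases:** Boosting, contamination, leverage, variable selection, hypercontractivity.

## 1. Introduction

Boosting builds an accurate classifier from simple pieces and selects variables along the way [2]. Both tasks suffer when the data contain outliers. Wang [20] addressed the problem by combining gradient boosting with a difference of convex algorithm for truncated losses, and observed better prediction and sparser models. The theory in that paper concerns stationarity. Global optimality is obtained only under an assumption that the author describes as hard to verify, and statistical guarantees are left open. This leaves a basic question: when does an efficient boosting algorithm have error nearly proportional to the fraction $\delta$ of outliers?

For arbitrary designs the known answers are pessimistic. With margin $\gamma$, the minimizer of any convex loss can have error of order $\delta/\gamma$ [1]. Without a margin, the classical polynomial-time guarantee multiplies $\delta$ by nearly the number of parameters [13]. Under a complexity assumption, no efficient algorithm achieves a constant factor [4].

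Dimension-free guarantees have been obtained for special designs. On the uniform hypercube, Diakonikolas and Kane [6] treat thresholded polynomials of degree $r$, with an Ackermann-type relation between contamination and error. For $r=1$ the error was reduced to a power of $\delta$ in [3]. It was reduced to $\delta$ times logarithmic factors in [17], which for label noise also allows other regular distributions on the cube. For Gaussian designs, error $\delta^{1-c}$ is attainable for every fixed $r$ and $c>0$ [7]. Multi-index models have been studied under designs that are smooth relative to a Gaussian [5]. Sample sizes logarithmic or polylogarithmic in $p$ are known for noiseless linear rules under unconcentrated designs [15], and for Gaussian polynomials with error about $\delta^{1/r}$ [22].

The applications in [20] involve a selected patient cohort and gene expression data. Their predictors are dependent, and in the second case far outnumber the observations. This paper gives a guarantee for every design. If the design is within $I$ nats of a product distribution, the error is at most
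$$\delta\,\bigl(I+\log(1/\delta)\bigr)^{O(r)},$$
and the sample size is logarithmic in $p$. A change of measure from the independent case would cost a factor $e^I$. We are not aware of an earlier result in which both the error and the computation are polynomial in $I$. Under the complexity assumption of [4], nearly polynomial growth in $I$ is necessary.

We obtain the guarantee by truncating leverage inside the base learner. The method borrows several ideas. Bounded boosting weights as a defense against outliers are due to Servedio [19]. Trimming and rescaling by ordinary leverage appear in [9, 10], at a cost polynomial in the dimension. Spectral filtering of polynomial features is taken from [8], and our determinant iteration adapts the vertex-direction method for D-optimal design [14, 21]. Random reduction of a polynomial to few variables appears in [11], and random restrictions are combined with hypercontractivity in [16]. The new ingredient is the dimension-free leverage inequality of Proposition 2, together with its use for boosting and variable selection.

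Section 2 describes the model. Section 3 develops truncated leverage, and Section 4 presents the boosting algorithm. Section 5 contains the main theorem, its consequences for truncated losses and multi-class problems, and examples. All proofs are in the Appendix.

## 2. Contamination and dependence

Let $x=(x_1,\dots,x_p)\in\mathcal X$, $p\ge2$, where each predictor takes finitely many values. The algorithm is given a *reference distribution* $P=P_1\times\cdots\times P_p$, under which each value of each predictor has probability at least $\lambda\in(0,1/2]$. For measurements cut into equally likely bins, the natural choice is the uniform distribution. We write $\mu(g)=\int g\,d\mu$ and $[q]=\{1,\dots,q\}$.

A function has *order* $r$ if it is a sum of functions of at most $r$ predictors each. Every ensemble of trees of depth $r$ has order $r$, whatever the number of trees and their weights. For $J\subset[p]$, let $\phi_J(x)$ list the indicators of all conjunctions of at most $r$ conditions $x_j=c$ on distinct $j\in J$, including the empty conjunction. Its dimension $d$ is at most $(1+|J|/\lambda)^r$, and its entries span the functions of $x_J$ of order $r$.

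Let $P^*$ be the unknown distribution of $(X,Y)\in\mathcal X\times\{-1,1\}$. Fix $0<\delta\le1/2$, $I\ge0$ and $s\ge1$.

**Condition 1.** *Some function $f^*$ of order $r$, depending on at most $s$ predictors, satisfies $P^*(Yf^*(X)\le0)\le\delta$.*

**Condition 2.** *For every $B\subset\mathcal X$, $P^*(X\in B)\le e^IP(B)+\delta$.*

Every design satisfies Condition 2 for some $I$. It suffices that the log-likelihood ratio of the design against $P$ exceed $I$ with probability at most $\delta$. When $P$ is the product of the marginals, the mean of this log-ratio is the total correlation of the predictors.

The training data arise as follows. First, $n$ pairs are drawn independently from $P^*$. An adversary then inspects them and replaces up to $\delta n$ pairs, in both predictors and label.

We regard $r\ge1$ as fixed. The constants $C_r$ and the degrees of all polynomial bounds depend only on $r$. Running time counts operations on real numbers and draws of single coordinates. Put
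$$k=\lceil I+\log(1/\delta)\rceil+1,\qquad q=\lceil 9k^2/\lambda\rceil. \tag{1}$$

## 3. Truncated leverage

Let $\Sigma=\mu(\phi\phi^\top)$. Ordinary leverage gives the bound $\langle\beta,\phi\rangle^2\le(\beta^\top\Sigma\beta)(\phi^\top\Sigma^{-1}\phi)$. The last factor has mean $d$, so truncating it leads to bounds that grow with the dimension. We replace $\Sigma^{-1}$ by a much smaller matrix, at the price of an exponentially rare exceptional set.

In Sections 3.1 and 3.2, $k\ge2$ may be any integer, with $q=\lceil9k^2/\lambda\rceil$.

### 3.1. Random subgrids

Let $\Phi(x)$ be a $d\times D_0$ matrix whose entries have order $r$. Write
$$\Phi(x)=\sum_{\mathbf j}\Phi_{\mathbf j}(x_{j_1},\dots,x_{j_r}).$$
For each predictor $j$, independently draw $\pi_j$ uniformly from $[q]$ and $\xi_{j1},\dots,\xi_{jq}$ from $P_j$. Denote all these variables by $\xi$ and their joint distribution by $P'$. Each $z\in[q]^q$ defines a point $x(z)$ with coordinates $x(z)_j=\xi_{j,z(\pi_j)}$.

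There are exponentially many such points, but their features lie in a small subspace. For $\mathbf i,\mathbf c\in[q]^r$, let
$$\Phi'_{\mathbf i,\mathbf c}(\xi)=\sum_{\mathbf j}\Phi_{\mathbf j}(\xi_{j_1c_1},\dots,\xi_{j_rc_r})\prod_{l=1}^r1\{\pi_{j_l}=i_l\}. \tag{2}$$
The *subgrid matrix* $\Phi'(\xi)$ places these blocks side by side. It has $D=D_0q^{2r}$ columns, and its entries have order $2r$. The distribution $P'$ is again a product, with $1/q$ in place of $\lambda$. Write $\operatorname{col}$ for column space.

**Proposition 1.** *If $P(B)\ge e^{-k}$, then with probability at least $1/3$ there is an $x\in B$ such that $\operatorname{col}\Phi(x)\subset\operatorname{col}\Phi'(\xi)$.*

The algorithm never searches for this point. It uses only the subspace, and this is how it avoids a cost of $e^k$.

### 3.2. A dimension-free leverage

Let $\Sigma$ be a positive semidefinite $d\times d$ matrix with range $\mathcal E$ and pseudoinverse $\Sigma^+$. Let $M\succeq0$ be positive definite on $\mathcal E$. For a subspace $U$, let the columns of $W$ be a basis of $U\cap\mathcal E$, and set
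$$H_U(M)=W(W^\top MW)^{-1}W^\top,$$
with $H_U(M)=0$ if the intersection is trivial. Then
$$\beta^\top H_U(M)\beta=\max\{\langle\beta,u\rangle^2:\ u\in U\cap\mathcal E,\ u^\top Mu\le1\}. \tag{3}$$
Thus $H_U(M)$ increases with $U$ and decreases with $M$.

**Algorithm 1** Leverage matrix

1. **Input:** $\Sigma$, $\Phi$, $P$, $k$.
2. Draw $N$ independent copies $U_1,\dots,U_N$ of $\operatorname{col}\Phi'(\xi)$.
3. Set $M'=0$. Throughout, let $M=\Sigma^+/d+M'$.
4. While some $\beta$ has $\beta^\top\Sigma\beta=1$ and $N^{-1}\sum_i\beta^\top H_{U_i}(M)\beta>6D$, update
$$M'\leftarrow\Bigl(1-\frac1{2d}\Bigr)M'+\frac1{2d}\beta\beta^\top.$$
5. **Output:** $M$.

The search in line 4 is a test of positive semidefiniteness and can be done by Gaussian elimination.

**Proposition 2.** *Algorithm 1 stops after at most $2d\log(2d)$ updates, with $M\succeq\Sigma^+/d$ and $\operatorname{tr}(M\Sigma)\le2$. For a suitable $N$ polynomial in $d$, $D$ and $\log(1/\zeta)$, with probability at least $1-\zeta$, every $\beta$ satisfies*
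$$P\bigl\{x:\ \beta^\top H_{\operatorname{col}\Phi(x)}(M)\beta>36D\,\beta^\top\Sigma\beta\bigr\}<e^{-k}.$$

For $\Phi=\phi$, the proposition says that
$$\langle\beta,\phi(x)\rangle^2\le36q^{2r}\,(\beta^\top\Sigma\beta)\;\phi(x)^\top M\phi(x)$$
whenever $\phi(x)\in\mathcal E$, except on a set of reference probability less than $e^{-k}$. The exceptional set depends on $\beta$, but $M$ does not. The new leverage $\phi^\top M\phi$ has $\mu$-mean at most 2 in every dimension.

### 3.3. Trimming

Outliers can be placed in the exceptional set, so truncation must be followed by a filter. The filter needs a benchmark for higher moments, which we compute from the subgrids. To control the tails of this benchmark, we apply Algorithm 1 to the subgrid matrix itself. From now on $k$ and $q$ are given by (1).

**Algorithm 2** Trimming

1. **Input:** a finitely supported measure $\mu$ of mass at most 1, a set $J$, and a positive function $w$ of $x_J$.
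2. Put $u=w\phi_J$, $\psi=u^{\otimes4}$, $\Sigma=\mu(uu^\top)$, $\kappa=6\cdot200^4$ and $b=100\kappa d^4$. Let $\Phi'$ be the subgrid matrix of $\phi_J$.
3. For $2\le j\le j_*=\lceil4\log(4d)\rceil$, run Algorithm 1 on $(\Sigma,\Phi',P',j)$ to obtain $M_j$. Set $M=\sum_jM_j/j^2$.
4. Draw fresh copies $U_1,\dots,U_N$ of $\operatorname{col}\Phi'(\xi)$, and set $\Gamma=N^{-1}\sum_iH_{U_i}(M)^{\otimes4}$.
5. Set $\chi=1\{u\in\mathcal E,\ u^\top Mu\le200,\ \psi\in\operatorname{col}\Gamma,\ \psi^\top\Gamma^+\psi\le b\}$.
6. While some $g$ has $g^\top\Gamma g=1$ and $\mu(\chi\langle g,\psi\rangle^2)>2\kappa$, update $\chi\leftarrow\chi\,(1-\langle g,\psi\rangle^2/b)$.
7. **Output:** the function $\chi$ of $x_J$.

**Proposition 3.** *Line 6 makes at most $50d^4$ updates, and $0\le\chi\le1$. With a number of draws polynomial in $d$, $q$ and $\log(1/\zeta)$, the following hold with probability at least $1-\zeta$, where $K=C_rq^{12r}\ge1$.*

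*(i) For every $\beta$, $\mu(\chi\langle\beta,u\rangle^8)\le K^2(\beta^\top\Sigma\beta)^4$.*

*(ii) There is a set $B$ with $P(B)\le2e^{-k}$ such that $\mu(1-\chi)\le0.04+2\mu(B)$. It is a union of two sets of the form $\{\phi_J\in\mathcal E,\ g(\phi_J)>0\}$, where $g$ is a polynomial of degree at most 8.*

## 4. Boosting with truncated leverage

We use the constants
$$d_*=\lceil(1+s/\lambda)^r\rceil,\qquad K_1=2(3/\lambda)^{2r}K,\qquad \eta=\frac1{2048K_1},\qquad \tau=\frac{\lambda^{6r}}{16d_*^4K_1},$$
$$R=\lceil32k/\tau^4\rceil,\qquad\varepsilon=5\delta/\eta,\qquad\nu=\varepsilon\tau^2.$$

### 4.1. A base learner with variable selection

For each $j$, fix an orthonormal basis of $L^2(P_j)$ containing the constant 1. A *contrast* $v$ is a product of nonconstant basis functions of distinct predictors, and its order is the number of factors. The empty product $v=1$ is allowed. If the order is at most $4r$, then $\bar v=\lambda^{2r}v$ takes values in $[-1,1]$. Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

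The base learner maintains a set $J$ of selected predictors. It adds new predictors when they can be predicted from the selected ones. Outliers can fake such dependence, so a score $Z$ records the evidence supplied by each observation. An observation is set aside when its score becomes implausibly large.

**Algorithm 3** Base learner

1. **Input:** a probability measure $\mu$ on the training data. Set $J=\{1\}$ and $Z=0$.
2. Begin a round. Set $a=1\{Z<R\tau^2/4\}$ and $w=1$.
3. For stages $t=1,\dots,8d_*^2$:
   - (a) Run Algorithm 2 on $(a\mu,J,w)$ to obtain $\chi$. Put $u=w\phi_J$ and $m=\chi a\mu$.
   - (b) For each contrast $v$ outside $J$ of order at most $r$, regress $y\bar v$ on $u$ by least squares in $L^2(m)$. If some fit $\hat g$ has norm at least $\tau$, **output** $h=\bar v\,a\chi\operatorname{clip}(\hat g)$.
   - (c) For each contrast $v\ne1$ outside $J$ of order at most $4r$, regress $\bar v$ on $(u^{\otimes2},u^{\otimes4})$ in $L^2(m)$. If some fit $\hat g$ has norm at least $\tau$, take one such $v$. Add $\bar v\,a\chi\operatorname{clip}(\hat g)$ to $Z$, add the predictors of $v$ to $J$, and go to line 2.
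   - (d) Update $w\leftarrow w(1+\chi)/2$.
4. If a round exhausts its stages, or $R$ rounds have been completed, **output** $h=0$.

Step (d) shrinks trimmed observations instead of deleting them. Losses from trimming therefore do not accumulate over the stages.

### 4.2. The boosting algorithm

The outer loop is functional gradient descent on the logistic loss with a constant step-size.

**Algorithm 4** Boosting with truncated leverage

1. **Input:** training samples $(x_i,y_i)$, reference $P$, parameters $r,s,I,\delta$. Set $F=0$.
2. Repeat at most $\lceil2/\nu^2\rceil$ times:
   - (a) Compute $\omega_i=1/(1+\exp(y_iF(x_i)))$. Stop if $n^{-1}\sum_i\omega_i\le\varepsilon$.
   - (b) Run Algorithm 3 with $\mu$ proportional to $(\omega_i)$, and update $F\leftarrow F+\nu h$.
3. **Output:** the classifier $\operatorname{sign}(F)$.

## 5. Convergence analysis

### 5.1. Edge of the base learner

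Convergence results such as those in [20] assume that the base learner has an edge. Here the edge is proved.

Call an event *simple* if it can be decided from $y$ and the indicators $1\{x_j=c\}$ by a straight-line program with at most $\Lambda$ arithmetic operations and comparisons. Arbitrary real constants are allowed. We choose $\Lambda$ so that the sets $B$ in Proposition 3 and the events $\{a=0\}$, $\{yf^*\le0\}$ and $\{yF\le0\}$ are always simple.

A polynomial in $sk/(\lambda\delta)$ suffices, independently of $n$ and $p$. Indeed, $|J|\le4rR+1$, and each $\chi$ has polynomially many factors. The functions $w$, $Z$ and $F$ are built recursively from at most $8d_*^2$, $R$ and $\lceil2/\nu^2\rceil$ pieces, respectively.

**Theorem 1.** *Let $f^*$ have order $r$ and depend on at most $s$ predictors. Suppose that $\mu(yf^*\le0)\le\eta$, and that $\mu(B)\le\eta$ for every simple $B\subset\mathcal X$ with $P(B)\le2e^{-k}$. If the conclusions of Proposition 3 hold in every call, then Algorithm 3 returns $h$ with $|h|\le1$ and $\mu(yh)\ge\tau^2/2$.*

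The edge $\tau^2/2$ decreases with $s$, but this affects only the cost of the algorithm. The noise tolerance $\eta$, which determines the final error, depends on neither $s$ nor $p$.

### 5.2. Misclassification error

**Theorem 2.** *Assume Conditions 1 and 2, and let up to $\delta n$ observations be replaced by an adversary. Put $A=(sk/(\lambda\delta))^{C_r}$ and suppose $n\ge A\log p$. Then Algorithm 4 runs in time at most $Anp^{4r}$, and $F$ depends on at most $A$ predictors. With probability at least $1-\delta$,*
$$P^*(YF(X)\le0)\le C_r\,\delta\left(\frac{I+\log(1/\delta)}{\lambda}\right)^{24r}. \tag{4}$$

Denote the right-hand side of (4) by $\Delta$. The first corollary compares the output with the global minimum of a nonconvex risk. It covers all four robust losses in Table 1 of [20].

**Corollary 2.1.** *Let $L$ be a bounded nonincreasing loss with $L(0)>0$ and $L(u)\to0$ as $u\to\infty$. In Condition 1, assume $\mathrm E\,L(Yf^*(X))\le\delta L(0)$ instead of the error bound. Then, with probability at least $1-\delta$,*
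$$\limsup_{c\to\infty}\mathrm E\,L(cYF(X))\le\Delta\sup L.$$

**Corollary 2.2.** *Suppose there are $g$ classes, with scores of order $r$ that together depend on at most $s$ predictors. Replace Condition 1 by the assumption that the true class has the unique largest score with probability at least $1-\delta$. Run Algorithm 4 for each pair of classes, giving weight zero to the other observations. With probability at least $1-\binom g2\delta$, pairwise voting has error at most $\binom g2\Delta$.*

### 5.3. Examples

*Linked or derived predictors.* Suppose all but $l$ predictors follow the reference. The remaining ones may be arbitrary random functions of all the others, and their identities may be unknown. Then Condition 2 holds with $I=l\log(1/\lambda)$. The likelihood ratio can be exponential in $l$, whereas Theorem 2 is polynomial in $l$.

*Selected cohorts.* Suppose the design is $P$ conditioned on an unknown inclusion criterion of probability $\alpha$. Then one can take $I=\log(1/\alpha)$. More generally, a density proportional to $\exp(H(x))$ with respect to $P$ allows $I=\max H-\min H$, with no restriction on the interactions in $H$.

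*Local dependence.* The proof uses Condition 2 only for events involving at most $4rR+1$ predictors. This number does not depend on $p$, so only marginals of bounded size need to be controlled.

*Arbitrary designs.* The value $I=p\log(1/\lambda)$ is always valid and gives an error factor polynomial in $p$. This case also limits possible improvements. Under the stronger of his assumptions on refuting random XOR formulas, Daniely [4] shows the following for each $c\in(0,1)$. No polynomial-time algorithm achieves nontrivial error for all designs on $\{0,1\}^p$, even if a linear classifier has error $2^{-(\log p)^{1-c}}$. Under that assumption, the factor in (4) cannot be reduced to $\exp((\log k)^{1-c})$ for any $c>0$, even when $r=1$.

## 6. Discussion

Theorem 2 shows that boosting can tolerate arbitrary outliers, in both labels and predictors, with an error that does not depend on the dimension, the sparsity or the margin. The factor multiplying $\delta$ is instead a polynomial in the amount of dependence and in $\log(1/\delta)$.

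The result has limitations. The exponents and constants are large, and we make no claim about practical performance. The guarantee is for a new base learner and does not cover the algorithm of [20] with ordinary trees. The fitted function need not have order $r$, and its selected predictors need not coincide with those of $f^*$. The reference must be supplied, and a poor choice increases $I$. Finally, the bound deteriorates for rare categories, and for designs such as Markov chains whose dependence grows linearly with the number of predictors. Extending it to these two cases is a natural next step.

## Appendix A: Proofs

We use two published results.

First, let $T_\rho$ be the operator that keeps each coordinate with probability $\rho$ and otherwise resamples it from $P_j$. The general hypercontractivity theorem [18, Chapter 10] implies that for $\alpha>2$ and $0\le\rho\le\sqrt{\lambda/(\alpha-1)}$,
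$$\|T_\rho g\|_\alpha\le\|g\|_2,\qquad\|T_\rho g\|_2\le\|g\|_{\alpha/(\alpha-1)}.$$
Two standard consequences are
$$\langle1_B,T_\rho1_B\rangle\le P(B)^{2-2/\alpha}\quad\text{for }0\le\rho\le\lambda/(\alpha-1), \tag{5}$$
$$P(g^4)\le(3/\lambda)^{2r}P(g^2)^2\quad\text{for }g\text{ of order }r. \tag{6}$$

Second, consider a class of sets with $l$ real parameters whose membership test takes $t$ arithmetic operations and comparisons. Its VC dimension is $O(lt)$ [12]. We combine this with the usual VC bound on uniform deviations of empirical frequencies.

**Proof of Proposition 1:** By (2),
$$\Phi(x(z))=\sum_{\mathbf i,\mathbf c}\Phi'_{\mathbf i,\mathbf c}(\xi)\prod_{l=1}^r1\{z(i_l)=c_l\}.$$
Hence $\operatorname{col}\Phi(x(z))\subset\operatorname{col}\Phi'(\xi)$ for every $z$. Let $\theta$ be the fraction of $z$ with $x(z)\in B$. It suffices to prove $\Pr(\theta>0)\ge1/3$.

Each $x(z)$ has distribution $P$, so $\mathrm E\theta=P(B)$. Suppose $z$ and $z'$ agree in $\rho q$ positions. Independently over $j$, the coordinates $x(z)_j$ and $x(z')_j$ are the same draw with probability $\rho$, and are independent draws otherwise. Both points therefore lie in $B$ with probability $\langle1_B,T_\rho1_B\rangle$.

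If $\rho q<3k$, then $\rho\le\lambda/(3k)$. By (5) with $\alpha=3k$, this probability is at most $e^{2/3}P(B)^2\le2P(B)^2$. The fraction of pairs that agree in at least $3k$ positions is at most
$$\binom q{3k}q^{-3k}\le\frac1{(3k)!}\le e^{-2k}\le P(B)^2.$$
Thus $\mathrm E\theta^2\le3P(B)^2$, and $\Pr(\theta>0)\ge(\mathrm E\theta)^2/\mathrm E\theta^2\ge1/3$. ∎

**Proof of Proposition 2:** The matrix $M'$ is a combination of matrices $\beta\beta^\top$ with $\beta^\top\Sigma\beta=1$, with nonnegative weights summing to at most 1. Therefore $\operatorname{tr}(M\Sigma)\le2$. For such $\beta$ and $u\in\mathcal E$, we have $\langle\beta,u\rangle^2\le u^\top\Sigma^+u$. It follows that
$$\Sigma^+/d\preceq M\preceq2\Sigma^+\ \text{ on }\mathcal E,\qquad\beta^\top H_U(M)\beta\le d.$$
Let $W_i$ be a basis matrix of $U_i\cap\mathcal E$, and put $\Psi(M)=N^{-1}\sum_i\log\det(W_i^\top MW_i)$. The total increase of $\Psi$ is at most $D\log(2d)$.

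Write $\theta=1/(2d)$. An update produces a matrix that dominates $(1-\theta)(M+\theta\beta\beta^\top)$. By the matrix determinant lemma, $\Psi$ increases by at least
$$D\log(1-\theta)+\frac1N\sum_i\log\bigl(1+\theta\,\beta^\top H_{U_i}(M)\beta\bigr)\ge-2\theta D+3\theta D=\theta D.$$
This bounds the number of updates.

At termination, $N^{-1}\sum_iH_{U_i}(M)\preceq6D\Sigma$, since both sides vanish on the kernel of $\Sigma$. For every $\beta$, the event
$$\beta^\top H_U(M)\beta>36D\,\beta^\top\Sigma\beta \tag{7}$$
therefore has empirical frequency at most $1/6$.

Given a spanning matrix of $U$, the event (7) can be decided in polynomially many operations. The class indexed by $(M,\beta)$ thus has polynomial VC dimension. With probability at least $1-\zeta$, it follows that for every $\beta$ the event (7) has probability less than $1/3$ when $U=\operatorname{col}\Phi'(\xi)$.

Suppose (7) held for $U=\operatorname{col}\Phi(x)$ on a set of probability at least $e^{-k}$. By Proposition 1 and monotonicity in $U$, it would hold for $\operatorname{col}\Phi'(\xi)$ with probability at least $1/3$. This is a contradiction. ∎

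**Proof of Proposition 3:** On the support of $\chi$, we have $\langle g,\psi\rangle^2\le b\,g^\top\Gamma g$. Hence $\chi$ stays in $[0,1]$. Each update decreases $\mu(\chi)$ by more than $2\kappa/b$, so there are at most $50d^4$ updates.

Write $U=\operatorname{col}\Phi'(\xi)$ and $H_U=H_U(M)$. The call with index $j$ in line 3 has
$$D_j=q^{2r}(9j^2q)^{4r}.$$
By Proposition 2, $\operatorname{tr}(M\Sigma)\le2$ and $M\succeq\Sigma^+/(4d)$. Also $M\succeq M_j/j^2$. Thus, with probability at least $1-\zeta/2$, every $\beta$ with $\beta^\top\Sigma\beta=1$ satisfies
$$\beta^\top H_U\beta\le4d,\qquad\Pr(\beta^\top H_U\beta>36j^2D_j)<e^{-j}\quad(2\le j\le j_*).$$
Summing over these levels gives
$$\mathrm E(\beta^\top H_U\beta)^4\le\sum_{j\ge2}(36j^2D_j)^4e^{2-j}+(4d)^4e^{-j_*}\le C_rq^{24r}. \tag{8}$$

The events $\{\operatorname{tr}(\Theta H_U^{\otimes4})>t\}$, indexed by a matrix $\Theta$ and a number $t$, are halfspaces in dimension $d^8$. With probability at least $1-\zeta/2$, their empirical frequencies in line 4 are all within $(4d)^{-4}$ of their probabilities. We work on these two events.

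(i) Let $\beta^\top\Sigma\beta=1$ and take $\Theta=(\beta\beta^\top)^{\otimes4}$. Integrating over $0\le t\le(4d)^4$ and using (8), we obtain
$$(\beta^{\otimes4})^\top\Gamma\beta^{\otimes4}\le C_rq^{24r}+1.$$
When line 6 stops, $\mu(\chi\psi\psi^\top)\preceq2\kappa\Gamma$. Evaluating at $\beta^{\otimes4}$ proves (i) by homogeneity. If $\beta^\top\Sigma\beta=0$, both sides of (i) vanish.

(ii) Write $\phi=\phi_J(x)$. For $\Theta\succeq0$, define
$$B_\Theta=\bigl\{x:\ \phi\in\mathcal E,\ (\phi^{\otimes4})^\top\Theta\phi^{\otimes4}>6\operatorname{tr}(\Theta\Gamma)(\phi^\top M\phi)^4\bigr\}.$$
If $\phi\in U\cap\mathcal E$, then (3) gives $\phi\phi^\top\preceq(\phi^\top M\phi)H_U$. This inequality is preserved by tensor powers. So if $U$ contains $\phi_J(x)$ for some $x\in B_\Theta$, then
$$\operatorname{tr}(\Theta H_U^{\otimes4})>6\operatorname{tr}(\Theta\Gamma).$$
This event has empirical frequency at most $1/6$, and hence probability less than $1/3$. Proposition 1 gives $P(B_\Theta)<e^{-k}$ for every $\Theta\succeq0$.

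Let $g_1,\dots,g_t$ be the vectors used in line 6. Let $\Theta_1$ be the projection onto the kernel of $\Gamma$, and put
$$\Theta_2=\Bigl(\Gamma^++\sum_ig_ig_i^\top\Bigr)\Big/b,\qquad B=B_{\Theta_1}\cup B_{\Theta_2}.$$
The inequality defining $B_\Theta$ is homogeneous, so $\phi$ may be replaced in it by $u$. Suppose that $x\notin B$, $u\in\mathcal E$ and $u^\top Mu\le200$. Then $\psi\in\operatorname{col}\Gamma$, and
$$1-\chi(x)\le\psi^\top\Theta_2\psi\le\kappa(d^4+t)/b=0.01+\kappa t/b.$$
We have $u\in\mathcal E$ almost everywhere under $\mu$, and $\mu(u^\top Mu>200)\le0.01$ by Markov's inequality. The updates give $2\kappa t/b\le\mu(1-\chi)$. Therefore
$$\mu(1-\chi)\le\mu(B)+0.02+\mu(1-\chi)/2,$$
which proves (ii). ∎

**Proof of Theorem 1:** We begin with two observations.

First, let $\hat g$ be the least squares fit in $L^2(m)$ of a response $z\in[-1,1]$. Then $m(z\hat g)=m(\hat g^2)$, and $|\hat g-\operatorname{clip}(\hat g)|\le\hat g^2/4$. Hence
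$$m(z\operatorname{clip}(\hat g))\ge\tfrac34m(\hat g^2). \tag{9}$$
Any output of step (b) thus has the required edge, and it suffices to show that step (b) produces an output.

Second, let $S$ be the set of predictors of $f^*$. The inequalities $\operatorname{sign}(f^*(x))\langle\beta,\phi_S(x)\rangle\ge1$, over all $x$ with $f^*(x)\ne0$, are feasible. They have at most $d_*$ unknowns and coefficients in $\{0,\pm1\}$. By Cramer's rule, some solution has entries at most $d_*!$ in absolute value. Replacing $f^*$ by this solution, we may assume
$$|f^*|\le2^{d_*^2},\qquad\mu(yf^*<1)\le\eta. \tag{10}$$

*Step 1: fewer than $R$ rounds end in step (c).* Each increment of $Z$ is a function of $x_J$ times a nonconstant contrast outside $J$. For any realized values of the fitted coefficients, the increments are therefore martingale differences under $P$, bounded by 1. Azuma's inequality gives
$$P(a=0)\le\exp(-R\tau^4/32)\le e^{-k}.$$
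So $\mu(a=0)\le\eta$ in every round.

By (9), each increment raises $\mu(Z)$ by at least $\tau^2/2$. After $R$ increments we would have $\mu(Z)\ge R\tau^2/2$. However, $Z(x)$ stops changing once $a(x)=0$, so $Z<R\tau^2/4+1<R\tau^2/2$ everywhere.

*Step 2: a round cannot exhaust its stages without a good stage.* Fix a round. Expanding in the predictors outside $J$ gives
$$f^*(x)=\sum_vv(x)\langle\beta_v,\phi_J(x)\rangle,$$
where $v$ ranges over at most $d_*$ contrasts on $S\setminus J$ of order at most $r$. Let $\bar{\mathrm E}$ average the predictors outside $J$ under $P$. At each stage define
$$G=wf^*,\qquad Q=\sum_v\langle\beta_v,u\rangle^2=\bar{\mathrm E}G^2,\qquad\sigma^2=\mu(aQ).$$
Note that $\sigma>0$. Call the stage *good* if $m(Q)\ge\sigma^2/3$.

Since $((1+\chi)/2)^2\le1/4+3\chi/4$, step (d) at least halves $\sigma^2$ at any stage that is not good. Suppose all $t_*=8d_*^2$ stages are completed and none is good. By (10), the final value satisfies
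$$\sigma^2\le2^{-t_*}4^{d_*^2}=2^{-6d_*^2}. \tag{11}$$

On the other hand, Proposition 3(ii) gives $\mu(a(1-\chi_t))\le0.04+2\eta\le0.05$ at each stage $t$. By Markov's inequality, the set on which
$$a=1,\qquad yf^*\ge1,\qquad\sum_t(1-\chi_t)\le t_*/4$$
has $\mu$-mass at least $1-2\eta-0.2\ge1/2$. Since $(1+\chi)/2\ge2^{-(1-\chi)}$, the final weight satisfies $w^2\ge2^{-t_*/2}$ on this set. There we also have $Q\ge\lambda^sG^2\ge2^{-d_*}w^2$. Hence $\sigma^2\ge2^{-4d_*^2-d_*-1}$, contradicting (11).

*Step 3: a good stage ends in step (b) or (c).* Consider a good stage at which no fit in step (c) has norm $\tau$ or more. Rescale $G$ and the $\beta_v$ so that $\sigma=1$. Then $\sum_v\beta_v^\top\Sigma\beta_v=1$. Proposition 3(i) gives
$$\|\langle\beta_v,u\rangle\|_{L^8(m)}\le K^{1/4}(\beta_v^\top\Sigma\beta_v)^{1/2}.$$
By Minkowski's inequality, $m(Q^2)\le K$. By Hölder's inequality, any product of two or four of the functions $\langle\beta_v,u\rangle$ has $L^2(m)$ norm at most $K$.

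For $l\in\{2,4\}$, expand $G^l$ into at most $d_*^4$ terms. Each term is such a product $g$, multiplied by a product of $l$ contrasts. The latter involves at most $4r$ predictors and is bounded by $\lambda^{-2r}$. It is therefore a combination of at most $\lambda^{-4r}$ contrasts. By Parseval's identity and the Cauchy–Schwarz inequality, the coefficients have absolute sum at most $\lambda^{-4r}$.

The function $g$ lies in the regression space of step (c). So $|m(vg)|\le\lambda^{-2r}\tau K$ for each nonconstant contrast $v$ in this combination. The constant parts add up to $\bar{\mathrm E}G^l$, and we obtain
$$|m(G^l)-m(\bar{\mathrm E}G^l)|\le d_*^4\lambda^{-6r}\tau K\le1/16.$$
We have $1/3\le m(Q)\le1$, and (6) gives $\bar{\mathrm E}G^4\le(3/\lambda)^{2r}Q^2$. Consequently,
$$1/4\le m(G^2)\le2,\qquad m(G^4)\le K_1.$$
Hölder's inequality now yields $m(|G|)\ge m(G^2)^{3/2}/m(G^4)^{1/2}\ge1/(8\sqrt{K_1})$. By (10), $yG=|G|$ outside a set of mass at most $\eta$. Thus
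$$m(yG)\ge\frac1{8\sqrt{K_1}}-2\sqrt{2\eta}=\frac1{16\sqrt{K_1}}.$$
Some $v$ therefore has $m(yv\langle\beta_v,u\rangle)\ge1/(16d_*\sqrt{K_1})$. Since $m(\langle\beta_v,u\rangle^2)\le1$, the fit of $y\bar v$ on $u$ has norm at least $\lambda^{2r}/(16d_*\sqrt{K_1})\ge\tau$. So step (b) produces an output.

By Steps 2 and 3, every round ends in step (b) or (c). By Step 1, one of the first $R$ rounds ends in step (b). ∎

**Proof of Theorem 2:** Apart from their real constants, there are at most $(\Lambda+p/\lambda)^{O(\Lambda)}$ programs of length $\Lambda$. Each defines a class of VC dimension $O(\Lambda^2)$. For $n\ge A\log p$, with probability at least $1-\delta/2$, the frequency of every simple event in the uncorrupted sample is therefore within $\delta$ of its probability. Let $\hat P$ be the empirical distribution of the corrupted sample. Then
$$|\hat P(B)-P^*(B)|\le2\delta\quad\text{for all simple }B. \tag{12}$$

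Algorithm 2 is called at most $8d_*^2R\lceil2/\nu^2\rceil$ times, each time with fresh draws. Choose $\zeta$ so that all calls succeed with probability at least $1-\delta/2$. We work on these two events.

Consider an iteration at which the mean weight $\bar\omega$ exceeds $\varepsilon$. Since $\omega_i\le1$, we have $\mu\le\hat P/\varepsilon$. By Condition 1 and (12), $\mu(yf^*\le0)\le3\delta/\varepsilon\le\eta$. If $B$ is simple and $P(B)\le2e^{-k}$, then Condition 2 gives $P^*(B)\le3\delta$. Hence $\mu(B)\le5\delta/\varepsilon=\eta$, and Theorem 1 applies.

The second derivative of the logistic loss is at most $1/4$. The update thus decreases the empirical logistic risk by at least
$$\nu\bar\omega\,\mu(yh)-\nu^2/8\ge\nu\varepsilon\tau^2/2-\nu^2/8=3\nu^2/8.$$
The risk is nonnegative and starts at $\log2<3/4$. So the stopping rule is met within the allowed number of iterations.

Every observation with $y_iF(x_i)\le0$ has weight at least $1/2$. At termination, $\hat P(yF\le0)\le2\varepsilon$, and (12) gives
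$$P^*(YF(X)\le0)\le2\varepsilon+2\delta\le C_r\,\delta\,q^{12r}\lambda^{-2r}\le C_r\,\delta\,(k/\lambda)^{24r}.$$
Since $k\le4(I+\log(1/\delta))$, this proves (4).

All matrix dimensions, numbers of synthetic draws and loop lengths are polynomial in $sk/(\lambda\delta)$, except for the scans over the data and over the $O((p/\lambda)^{4r})$ contrasts. Each base learner uses at most $4rR+r+1$ predictors. The remaining claims follow. ∎

**Proof of Corollary 2.1:** Since $L(u)\ge L(0)1\{u\le0\}$, Condition 1 holds. By dominated convergence, $\limsup_c\mathrm E\,L(cYF(X))\le P^*(YF(X)\le0)\sup L$. Apply Theorem 2. ∎

**Proof of Corollary 2.2:** Fix a pair of classes, and let $f^*$ be the difference of their scores. The proof of Theorem 2 applies after multiplying the loss and every error indicator by the indicator that the label belongs to the pair. In particular, the bound $\mu\le\hat P/\varepsilon$ is unchanged. The probability that the label belongs to the pair and is misclassified is therefore at most $\Delta$. Voting is correct whenever the true class wins all its comparisons. A union bound over pairs completes the proof. ∎
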